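\documentclass[letterpaper,10pt,twocolumn]{article}
\usepackage[top=0.75in,bottom=1in,left=0.625in,right=0.625in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bS}{\mathbb{S}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{\LARGE\bf A Short Convergence Proof for Periodic\\
Configuration-Constrained Tube MPC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Configuration-constrained tube model predictive control uses an artificial periodic tube to steer an uncertain linear system toward an economically optimal one. This paper gives a short, self-contained proof of the recursive feasibility and convergence theorem of Badalamenti et al.\ for this scheme. As in their work, convergence is proved for a fixed, strictly convex periodic cost with a minimizer, a template that admits a contractive polytope, and artificial tubes that keep a margin from the state and input constraints. Instead of moving the artificial tube, the proof shows that the value function is convex in the state and flat wherever the first tracking error vanishes. That error can therefore vanish only at a minimum. We state explicitly a sign condition that the original proof uses tacitly. It holds whenever the disturbance set contains the origin, and an example shows that convergence can fail without it.
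\end{abstract}

\section{Introduction}
Model Predictive Control (MPC) for tracking treats the reference as a decision variable, so that a change of target cannot destroy feasibility~\cite{Limon2008,Limon2016}. For uncertain systems, this idea has been combined with configuration-constrained tube MPC (CCTMPC)~\cite{Villanueva2024}, first for setpoints~\cite{Tracking} and then for periodic operation~\cite{Source}. The usual shifting argument~\cite{Mayne2000} shows that the system approaches the artificial reference. The harder task is to show that this reference approaches the optimal one.

The established method moves the artificial reference a small step toward the optimum, builds a feasible prediction that reaches it, and weighs the gain against the added tracking cost. In~\cite[Thm.~8]{Koehler2020}, this takes a case distinction with several tuned constants. In~\cite[Lem.~2]{Koehler2023}, it takes an argument by contradiction with two tuned constants. Both results allow nonlinear dynamics, but they concern nominal systems and use compact constraints and quadratic estimates on the offset cost. The proof of the main result of~\cite{Source}, its Theorem~2, applies the method to tubes. It passes to the set on which the cost stops decreasing, verifies four families of terminal constraints about a displaced periodic tube, and derives a contradiction.

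\subsubsection*{Contribution}
We prove~\cite[Thm.~2]{Source} by perturbing the \emph{state} and leaving the artificial tube in place. Suppose the first tracking error is at most a small number $\delta$. Inflating the artificial tube then covers the $\delta$-ball about the state at an extra cost of $c\delta^2$. Since the value function is convex, its slope there is at most $c\delta$, and hence
\[
\text{optimality gap}\le c\,\delta\cdot\text{distance to the optimal tube}.
\]
Convergence follows directly from this inequality. No displaced tube, limit set, contradiction, or balancing of constants is needed, and an $O(1/t)$ rate comes as a by-product.

Several ingredients are borrowed. Proposition~\ref{prop:tail} condenses the computation behind~\cite[Thm.~1]{Source}. A scaled contractive polytope also appears in~\cite{Source}, where it corrects the last stage of the prediction. Running the terminal law from the first stage to bound the cost is standard; see~\cite[Lem.~5]{Koehler2020} and~\cite[Lem.~1]{Koehler2023}. The step that we have not found in this literature is the use of convexity in the state to replace the construction of a better reference.

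The hypotheses are those of~\cite{Source}, with two differences. Its margin on the configuration constraints is not needed. A sign condition that its proof uses without stating it is included in Assumption~\ref{ass:template}, because the theorem is false without it.

Section~\ref{sec:problem} fixes the setting, Section~\ref{sec:mpc} proves the theorem, Section~\ref{sec:example} gives the counterexample, and Section~\ref{sec:end} concludes.

\subsubsection*{Notation}
Inequalities and maxima of vectors are componentwise. The norm $\norm{\cdot}$ is Euclidean, $\norm{e}_Q^2=e^\top Qe$, and $0^0=1$. A tuple $\bq=(q_0,\ldots,q_{T-1})$ is indexed modulo $T$, and its shift is $(\sigma\bq)_l=q_{l+1}$. For a pair $p=(y,u)$ we write $\pi p=y$.

\section{Problem Formulation}\label{sec:problem}
This section restates the setting of~\cite{Source}, with each tube cross-section and its inputs collected in one vector.

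\subsection{Uncertain System Model}
The dynamics are
\begin{equation}\label{eq:system}
x^+=Ax+B\mu+w,\qquad (A,B)\in\Delta,\quad w\in\mathcal W,
\end{equation}
where $\Delta$ is the convex hull of finitely many pairs $(A_i,B_i)$ and $\mathcal W$ is compact and convex. The state $x$ and input $\mu$ must lie in closed convex sets $\mathcal X$ and $\mathcal U$, which may be unbounded.

\subsection{Configuration-Constrained Tubes}
A template consists of matrices $F$, $E$, and $V_1,\ldots,V_{\mathrm v}$ such that, whenever $Ey\le0$,
\[
X(y)\coloneqq\{x\mid Fx\le y\}=\operatorname{convh}\{V_1y,\ldots,V_{\mathrm v}y\}.
\]
A vector $u$ stacks one input $U_ju$ for each vertex $V_jy$. Put $d=\max_{w\in\mathcal W}Fw$ and
\begin{align*}
\cC&\coloneqq\{(y,u)\mid Ey\le0,\ V_jy\in\mathcal X,\ U_ju\in\mathcal U\ \ \forall j\},\\
G(y,u)&\coloneqq\max_{i,j}F(A_iV_jy+B_iU_ju),\\
\bS&\coloneqq\{(p,y^+)\mid p\in\cC,\ G(p)+d\le y^+\}.
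\end{align*}
The map $G$ is subadditive and positively homogeneous. The sets $\cC$ and $\bS$ are closed and convex.

\begin{proposition}[cf.~{\cite[Cor.~4]{Villanueva2024}}]\label{prop:step}
Let $((y,u),y^+)\in\bS$ and $x=\sum_j\lambda_jV_jy$ with convex weights $\lambda_j$. Then $x\in\mathcal X$, the input $\mu=\sum_j\lambda_jU_ju$ lies in $\mathcal U$, and every successor~\eqref{eq:system} lies in $X(y^+)$.
\end{proposition}
\begin{proof}
The sets $\mathcal X$ and $\mathcal U$ are convex, and $F(Ax+B\mu)$ is a convex combination of the vectors whose maximum is $G(y,u)$.
\end{proof}

Throughout, $\gamma\in[0,1)$ is a fixed contraction factor.

\begin{assumption}\label{ass:template}
There are $\bar p\in\cC$ with $\pi\bar p>0$ and $\bar d>d$ with $\bar d\ge0$ such that $G(\bar p)+\bar d\le\gamma\pi\bar p$.
\end{assumption}

This is~\cite[Ass.~1]{Source} together with $\bar d\ge0$, which is automatic if $0\in\mathcal W$. The proof in~\cite{Source} relies on this sign when it rescales $\bar p$ to obtain its condition~(29).

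\subsection{Optimal Periodic Tubes}
Periodic Forward Invariant Tubes (PFITs) of period $T$ are parameterized by the closed convex set
\[
\cP\coloneqq\{\bq\mid(q_l,\pi q_{l+1})\in\bS\ \ \forall l\}=\sigma\cP.
\]
Stage costs $\ell_0,\ldots,\ell_{T-1}$, indexed modulo $T$, define the real-valued cost $M_t(\bq)=\sum_{l=0}^{T-1}\ell_{t+l}(q_l)$. Unless stated otherwise, the stage costs are fixed. This is the case written $M_{t+T}=M_t$ in~\cite{Source}, and it gives
\begin{equation}\label{eq:shift}
M_{t+1}(\sigma\bq)=M_t(\bq).
\end{equation}

\begin{assumption}\label{ass:convex}
The cost $M_t$ is strictly convex and has a minimizer $\bq^\circ(t)$ on $\cP$.
\end{assumption}

The minimizer is the optimal PFIT, whose existence is also presupposed in~\cite{Source}. By~\eqref{eq:shift}, the minimum $\cO^\circ$ does not depend on $t$, and $\bq^\circ(t)=\sigma^t\bq^\circ(0)$. We write $D_t(x)$ for the distance from $x$ to the polytope $X_t^\circ\coloneqq X(\pi q_0^\circ(t))$.

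\section{Analysis of periodic CCTMPC}\label{sec:mpc}
The controller chooses an artificial PFIT $\bq$ and tracking errors $\be=(e_0,\ldots,e_N)$, where $N\ge1$. The predicted tube is $p_k=q_k+e_k$. Given weights with
\begin{equation}\label{eq:weights}
Q\succ0,\qquad P\succ0,\qquad Q+\gamma^2P\preceq P,
\end{equation}
let $J(\be)=\sum_{k=0}^{N-1}\norm{e_k}_Q^2+\norm{e_N}_P^2$ and
\[
\cT(\bq)\coloneqq\left\{e\ \middle|\
\begin{aligned}&G(e)\le\gamma\pi e,\\
&q_l+\gamma^le\in\cC,\ \ 0\le l<T\end{aligned}\right\}.
\]
At time $t$ and state $x$, the controller solves
\begin{equation}\label{eq:mpc}
\begin{aligned}
\cO_t(x)\coloneqq\min_{\bq\in\cP,\,\be}\ \ &M_t(\bq)+J(\be)\\
\text{s.t.}\ \ &Fx\le\pi p_0,\quad e_N\in\cT(\sigma^N\bq),\\
&(p_k,\pi p_{k+1})\in\bS,\quad 0\le k<N.
\end{aligned}
\end{equation}
This is Problem~(20) of~\cite{Source}, with $p_k=(y_k,u_k)$ and $q_l=(z_l,v_l)$. We first record that a nearly optimal cost forces nearly optimal variables.

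\begin{proposition}\label{prop:growth}
Under Assumption~\ref{ass:convex} and~\eqref{eq:weights}, for each $r>0$ there is $\kappa_r>0$ such that, for all $t$, $\bq\in\cP$, and $\be$,
\[
\norm{(\bq-\bq^\circ(t),\be)}\le r+\kappa_r\big(M_t(\bq)+J(\be)-\cO^\circ\big).
\]
\end{proposition}
\begin{proof}
By~\eqref{eq:shift} we may take $t=0$. The last bracket is a continuous convex function of $\xi=(\bq-\bq^\circ(0),\be)$ on a closed convex set. It is zero at $\xi=0$ and positive elsewhere. By compactness it is at least some $\eta>0$ where $\norm\xi=r$, so by convexity it is at least $\eta\norm\xi/r$ where $\norm\xi\ge r$. Take $\kappa_r=r/\eta$.
\end{proof}

In particular, sublevel sets are compact, so~\eqref{eq:mpc} has an optimizer $(\bq^\star,\be^\star)$ whenever it is feasible. It is unique by strict convexity. We suppress its dependence on $(t,x)$.

\subsection{The terminal ingredients}
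The next property is all that we need from the terminal constraint. It is used once at the end of the horizon and once at the beginning.

\begin{proposition}\label{prop:tail}
Let $\bq\in\cP$, $e\in\cT(\bq)$, and $p_k=q_k+\gamma^ke$. Then $(p_k,\pi p_{k+1})\in\bS$ and $\gamma^ke\in\cT(\sigma^k\bq)$ for all $k\ge0$.
\end{proposition}
\begin{proof}
With $l=k\bmod T$, the point $p_k$ lies on the segment from $q_l$ to $p_l$, and hence in $\cC$. Also $G(\gamma^ke)\le\gamma^{k+1}\pi e$. These two facts give the second claim. For the first, add the last inequality to $G(q_k)+d\le\pi q_{k+1}$ and use subadditivity.
\end{proof}

\subsection{Closed-loop properties}
The feedback writes $x_t$ as a convex combination of the vertices of $X(\pi p_0^\star)$ and applies the input of Proposition~\ref{prop:step}. Any choice of weights is allowed, including the least-norm choice of~\cite{Source}. Define $\cL_t(x)\coloneqq\cO_t(x)-\cO^\circ\ge0$ and the optimal stage cost
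\[
\mathrm V_0^\star\coloneqq\min_p\{\norm{p-q_0^\star}_Q^2\mid\pi p=\pi p_0^\star,\ (p,\pi p_1^\star)\in\bS\}.
\]
Taking $p=p_0^\star$ shows that $\mathrm V_0^\star\le\norm{e_0^\star}_Q^2$.

\begin{assumption}\label{ass:margin}
There is $\epsilon\in(0,1)$ such that $q_l^\star\in\epsilon\cC$ for all $l$, all $t$, and all feasible $x$.
\end{assumption}

Equivalently, the vertices of the artificial PFIT lie in $\epsilon\mathcal X$ and their inputs lie in $\epsilon\mathcal U$. This is implied by~\cite[Ass.~3]{Source}, which also asks for $E\pi q_l^\star\le-(1-\epsilon)\mathbf 1$.

\begin{theorem}[cf.~{\cite[Thm.~2]{Source}}]\label{thm:main}
Let Assumptions~\ref{ass:template}--\ref{ass:margin} and~\eqref{eq:weights} hold, and let~\eqref{eq:mpc} be feasible at $x_0$. Every closed-loop trajectory has the following properties.
\begin{enumerate}
\item Problem~\eqref{eq:mpc} is feasible and the state and input constraints hold at all times, even if the cost is replaced online by others satisfying Assumption~\ref{ass:convex}.
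\item For fixed stage costs,
\begin{equation}\label{eq:decrease}
\cO_{t+1}(x_{t+1})-\cO_t(x_t)\le-\norm{e_0^\star}_Q^2\le-\mathrm V_0^\star,
\end{equation}
and $p_k^\star-q_k^\star\to0$ as $t\to\infty$ for $0\le k\le N$.
\item For fixed stage costs, $p_k^\star-q_k^\circ(t)\to0$ for $0\le k\le N$, and $\cL_t(x_t)\to0$. Moreover, $\cL_t$ is a Lyapunov function: it vanishes exactly on $X_t^\circ$, it decreases strictly while positive, and $\cL_t(x)\to0$ if and only if $D_t(x)\to0$, uniformly in $t$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textit{\textbf{Part 1: Shift.}}
Consider $\sigma\bq^\star$ with the errors $(e_1^\star,\ldots,e_N^\star,\gamma e_N^\star)$. The initial constraint at $x_{t+1}$ holds by Proposition~\ref{prop:step}. The last transition and the terminal constraint hold by Proposition~\ref{prop:tail}, applied to $\sigma^N\bq^\star$ and $e_N^\star$. The other constraints are inherited. None of them involves the cost, so Statement~1 follows. By~\eqref{eq:shift} and~\eqref{eq:weights}, the cost changes by
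\[
-\norm{e_0^\star}_Q^2+e_N^{\star\top}(Q+\gamma^2P-P)e_N^\star\le-\norm{e_0^\star}_Q^2,
\]
which proves~\eqref{eq:decrease}.

\textit{\textbf{Part 2: Flatness.}}
Let $a=(1-\epsilon)\bar p$. Then $G(a)\le\gamma\pi a$ and $q_l^\star+a\in\epsilon\cC+(1-\epsilon)\cC=\cC$. As $q_l^\star\in\cC$, convexity gives
\begin{equation}\label{eq:inflate}
\theta a\in\cT(\bq^\star)\qquad\text{for all }\theta\in[0,1].
\end{equation}
Since $\pi a>0$, there is $\delta_0>0$ such that $\pi e+Fh\le\pi a$ whenever $\norm e_Q\le\delta_0$ and $\norm h\le\delta_0$. Set $c=J(a,\gamma a,\ldots,\gamma^Na)/\delta_0^2$. Neither constant depends on $t$ or $x$.

Take a feasible $x$ and $\delta\in(0,\delta_0]$ with $\norm{e_0^\star}_Q\le\delta$, and put $\theta=\delta/\delta_0$. For $\norm h\le\delta$,
\[
F(x+h)\le\pi q_0^\star+\pi e_0^\star+Fh\le\pi(q_0^\star+\theta a).
\]
By~\eqref{eq:inflate} and Proposition~\ref{prop:tail}, the \emph{same} PFIT $\bq^\star$ with the errors $e_k=\gamma^k\theta a$ is therefore feasible at $x+h$. Its cost is $M_t(\bq^\star)+c\delta^2\le\cO_t(x)+c\delta^2$, so
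\begin{equation}\label{eq:flat}
\cL_t(x+h)\le\cL_t(x)+c\delta^2\qquad\text{for }\norm h\le\delta.
\end{equation}

\textit{\textbf{Part 3: Convexity.}}
Problem~\eqref{eq:mpc} is jointly convex in $(x,\bq,\be)$, so $\cL_t$ is convex. It vanishes on $X_t^\circ$, where $(\bq^\circ(t),0)$ is feasible. Take $x$ and $\delta$ as in Part~2. If $x\notin X_t^\circ$, follow the ray from the nearest point of $X_t^\circ$ through $x$. The secant slope of $\cL_t$ up to $x$ is $\cL_t(x)/D_t(x)$. By~\eqref{eq:flat}, the secant slope over the next length $\delta$ is at most $c\delta$. Successive secant slopes of a convex function do not decrease, so
\begin{equation}\label{eq:key}
\cL_t(x)\le c\,\delta\,D_t(x).
\end{equation}
For $x\in X_t^\circ$, both sides are zero.

\textit{\textbf{Part 4: Conclusion.}}
Let $\xi^\star=(\bq^\star-\bq^\circ(t),\be^\star)$. Any feasible $x$ is a convex combination $\sum_j\lambda_jV_j\pi p_0^\star$, and $\sum_j\lambda_jV_j\pi q_0^\circ(t)$ lies in $X_t^\circ$. Together with Proposition~\ref{prop:growth}, this gives a constant $\nu>0$ such that
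\begin{equation}\label{eq:lower}
\nu D_t(x)\le\norm{\xi^\star}\le r+\kappa_r\cL_t(x)\qquad\text{for all }r>0.
\end{equation}
By~\eqref{eq:decrease}, the nonnegative sequence $\cL_t(x_t)$ is nonincreasing and $e_0^\star\to0$. By~\eqref{eq:lower}, $D_t(x_t)$ is bounded. For any $\delta\in(0,\delta_0]$, inequality~\eqref{eq:key} holds at $x_t$ for all large $t$, and thus $\cL_t(x_t)\to0$. Then~\eqref{eq:lower} gives $\xi^\star\to0$, which contains the limits in Statements~2 and~3.

The Lyapunov properties come from the same inequalities. If $e_0^\star=0$, letting $\delta\to0$ in~\eqref{eq:key} gives $\cL_t(x)=0$. Hence the decrease~\eqref{eq:decrease} is strict while $\cL_t$ is positive. By~\eqref{eq:lower}, $D_t$ and $\xi^\star$ vanish when $\cL_t$ does and tend to zero with it, uniformly in $t$. Conversely, $\be^\star=0$ on $X_t^\circ$, so~\eqref{eq:flat} at the nearest point gives $\cL_t(x)\le cD_t(x)^2$ whenever $D_t(x)\le\delta_0$.
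\end{proof}

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:main} and for fixed stage costs, $\cL_t(x_t)\le K^2/t$ for $t\ge1$, where $K$ depends on $x_0$ but not on the realization of the uncertainty.
\end{corollary}
\begin{proof}
Write $L_t=\cL_t(x_t)$ and let $K$ be the larger of $c(1+\kappa_1L_0)/\nu$ and $L_0/\delta_0$. Then $L_t\le K\norm{e_0^\star}_Q$. This follows from~\eqref{eq:key} and~\eqref{eq:lower} if $\norm{e_0^\star}_Q\le\delta_0$, and from $L_t\le L_0$ otherwise. So~\eqref{eq:decrease} gives $L_{t+1}\le L_t-L_t^2/K^2$, the recursion familiar from gradient descent. It implies $1/L_{t+1}\ge1/L_t+1/K^2$ as long as $L_{t+1}>0$.
\end{proof}

\begin{remark}
Theorem~1 of~\cite{Source} also follows. Its terminal cost at $y$ is the least $\norm e_P^2$ over $e\in\cT(\sigma^N\bq)$ with $\pi(q_N+e)=y$, which vanishes exactly at $y=\pi q_N$. For a minimizing $e$, Proposition~\ref{prop:tail} supplies the successor $\pi(q_{N+1}+\gamma e)$. The stage cost and the next terminal cost sum to at most $\norm e_Q^2+\norm{\gamma e}_P^2\le\norm e_P^2$.
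\end{remark}

\section{Illustrative Example}\label{sec:example}
This section is not part of the proof. It gives a system that meets all hypotheses printed in~\cite{Source}, but not $\bar d\ge0$, and for which Statement~3 fails.

Let $\mathcal X=\mathcal U=\R^2$, $\mathcal W=\{(-1,0)\}$, $\gamma=3/4$, $N=1$, and $T=2$, with any weights satisfying~\eqref{eq:weights}. For $x=(x',x'')$, the three vertex maps $A_ix+B_i\mu$ are
\[
\mu,\qquad(x''/2,\,0),\qquad(0,\,-x'/2).
\]
The template is the triangle with $Fx=(-x',-x'',x'+x'')$. For $y=(\alpha,\beta,\zeta)$, we have $Ey=-(\alpha+\beta+\zeta)$, and the vertices are $(-\alpha,-\beta)$, $(\beta+\zeta,-\beta)$, and $(-\alpha,\alpha+\zeta)$. Thus $d=(1,0,-1)$, and for all $(y,u)$,
\begin{equation}\label{eq:exG}
\begin{aligned}
G(y,u)&\ge g(y)\coloneqq\tfrac12(\beta,\ \beta+\zeta,\ \alpha+\zeta),\\
G(y,u)&\ge(0,\ 0,\ \alpha/2).
\end{aligned}
\end{equation}
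For $y\ge0$, $G(y,u)$ is the maximum of $g(y)$ and the vectors $FU_ju$. Both stage costs are the strictly convex quadratic
\[
\ell(y,u)=\norm{y-(2,4,4)}^2+\textstyle\sum_j\norm{U_ju-(9,-4)}^2.
\]

\emph{The hypotheses of~\cite{Source} hold.} For $\bar p=((2,\frac12,\frac18),0)$,
\[
\bar d\coloneqq\gamma\pi\bar p-G(\bar p)=(\tfrac54,\tfrac1{16},-\tfrac{31}{32})>d.
\]
By the second bound in~\eqref{eq:exG}, every PFIT has $\pi q_l\ge(1,0,-\frac12)$, so $E\pi q_l\le-\frac12$. Hence~\cite[Ass.~3]{Source} holds with $\epsilon=\frac12$.

\emph{The optimizer at $x=(8,-4)$.} Let $s$ be the pair with $\pi s=(3,4,4)$ and all vertex inputs equal to $(9,-4)$. Then $G(s)+d=\pi s$ and $Fx\le\pi s$. So $\bq=(s,s)$ with $\be=0$ is feasible at $x$, at cost $2$.

Now take any feasible point and write $\pi e_1=(\alpha,\beta,\zeta)$. The terminal constraint and~\eqref{eq:exG} give $8\alpha\le4\zeta\le2\beta\le3\alpha$, so $\pi e_1\le0$. By Proposition~\ref{prop:step}, $X(\pi q_1)\supseteq X(\pi p_1)$ contains $(-3,0)$ and $(-1,-4)$, the successors of $x$ under the second and third maps. In turn, $X(\pi q_0)$ contains $(-3,0)$, the successor of $(-1,-4)$ under the second map. Both $\pi q_0$ and $\pi q_1$ thus have first entry at least $3$, and the cost is at least $2$. Therefore $\bq^\star=(s,s)$ and $\be^\star=0$.

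\emph{Convergence fails.} The feedback applies $(9,-4)$, and under the first map the successor is again $(8,-4)$. The closed loop can therefore stay there forever, with $p_0^\star=p_1^\star=s$. However, $(s,s)$ is not the optimal PFIT. The constant PFIT $(1-\theta)s+\theta\bar p$ costs $2-4\theta+O(\theta^2)$, which is less than $2$ for small $\theta>0$.

\section{Conclusions}\label{sec:end}
Under Assumptions~\ref{ass:template}--\ref{ass:margin} and~\eqref{eq:weights}, the guarantees of periodic CCTMPC follow from two feasible points that reuse the current artificial tube. Shifting gives recursive feasibility and, for a fixed cost, descent. Inflating gives flatness of the value function, which convexity turns into convergence. The argument depends on the joint convexity of~\eqref{eq:mpc}, so it does not replace the methods of~\cite{Koehler2020,Koehler2023} for nonlinear dynamics.

\end{document}
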